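# Does the spectral symbol on an unbounded domain depend on where the grid is placed?

Claude

*Autonomous unpublished manuscript*

## Abstract

A differential equation on an unbounded domain of finite measure can be discretized by keeping the rows and columns of a multilevel Toeplitz matrix whose nodes fall in the domain. We ask whether the spectral symbol survives a rigid motion of the grids, whose mesh size is $1/n$. It need not. For the five-point Laplacian on the region under $\min(1,x^{-2})$, an axis-parallel grid gives the expected symbol if its vertical offset is rational, and no spectral distribution at all if the offset is irrational.

We study horns, the planar regions under a positive, continuous, non-increasing, integrable profile. For Hermitian constant coefficient schemes on a horn, the spectrum is asymptotically a mixture of two symbols. For each orientation of the grid we find a series whose convergence is necessary and sufficient for the weight of the spurious symbol to vanish for almost every offset.

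We then prove that in dimension $d\ge2$ almost every rigid motion gives the expected symbol, even when the domain and the coefficients are only measurable. For $d\le4$ we assume that the domain is a horn or has a finite moment of some positive order. For $d\ge5$ finite measure suffices.

*Keywords:* unbounded domains, spectral distribution of matrix-sequences, GLT theory, Riemann sums, Diophantine approximation.

## 1. Introduction

A linear scheme for a partial or fractional differential equation on $\Omega\subset\mathbb R^d$ produces matrices $A_n$ of growing size. Their eigenvalues usually behave like samples of a function on $\Omega\times[-\pi,\pi]^d$, the spectral symbol. The theory of Generalized Locally Toeplitz (GLT) sequences computes the symbol on cubes [9, 20], and its reduced version treats bounded Peano–Jordan measurable domains [3]. On such domains the position of the grid plays no role.

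Adriani, Schiavoni-Piazza, Serra-Capizzano and Tablino-Possio [1] reach unbounded domains by exhaustion. Their main example is
$$\Omega_*=\{(x,y):x>0,\ 0<y<\min(1,x^{-2})\},$$
with a grid that has a node at the origin and is parallel to the axes. Subsequently, Adriani and Schiavoni-Piazza [2] built a GLT algebra on every open set of finite measure with null boundary, again over grids in this fixed position.

The origin and the axes are arbitrary choices, so it is natural to ask whether the symbol depends on them. We consider the grids $s+\frac1n\rho\mathbb Z^d$, where $\rho$ is a rotation, and obtain the following answers.

- **The placement matters.** On a horn, a Hermitian constant coefficient scheme has a second symbol, carried by nodes far out in the tail (Theorem 4.1). On $\Omega_*$ with $\rho=I$, every irrational vertical offset gives it asymptotically at least a third of the eigenvalues along a subsequence (Corollary 5.1).
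- **There is an exact criterion.** For every horn and every $\rho$, an explicit series decides whether the second symbol is negligible for almost every $s$ or for almost no $s$ (Theorem 4.2). For the profile $\min(1,x^{-\alpha})$ with $1<\alpha<2$, the bad orientations have Hausdorff dimension $2(2-\alpha)/(1+\alpha)$.
- **Generic placements need no smoothness.** For $d\ge2$ and almost every $(\rho,s)$, the expected symbol holds for measurable domains of finite measure and pointwise sampled measurable coefficients (Theorem 4.3). When $d\le4$ we require that $\Omega$ be a horn or that $\int_\Omega|x|^\eta dx<\infty$ for some $\eta>0$.

The last result dispenses with two standard hypotheses of the GLT calculus: a null boundary, and almost everywhere continuity of the sampled coefficients [2, 3, 9].

Section 2 recalls spectral distributions and related work, and Section 3 defines the matrices. Section 4 contains the main results, Section 5 applies them, and Section 6 lists open questions.

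## 2. Spectral distribution and approximation tools

We write $\mu$ for Lebesgue measure and $\langle\cdot\rangle$ for the mean over $\theta\in[-\pi,\pi]^d$. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 2.1.** For a Hermitian matrix $A$ of order $N$, and a measurable Hermitian-valued $\kappa:D\to\mathbb C^{p\times p}$ with $0<\mu(D)<\infty$, set
$$\Lambda_A(F)=\frac{\operatorname{tr}F(A)}N,\qquad \Lambda_\kappa(F)=\frac1{p\,\mu(D)}\int_D\operatorname{tr}F(\kappa).$$
We write $\{A_n\}\sim_\lambda\kappa$ if $\Lambda_{A_n}(F)\to\Lambda_\kappa(F)$ for all $F\in C_c(\mathbb R)$. For general square matrices, $\{A_n\}\sim_\sigma\kappa$ means $\{(A_n^*A_n)^{1/2}\}\sim_\lambda(\kappa^*\kappa)^{1/2}$.

It suffices to test $F\in C_c^1(\mathbb R)$. Let $A,A'$ be Hermitian, let $B$ be obtained from $A$ by deleting $q$ rows and the same columns, and let $\|\cdot\|_1$ be the trace norm. Cauchy interlacing and Lidskii's inequality give
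$$|\operatorname{tr}F(A)-\operatorname{tr}F(B)|\le q\|F'\|_{L^1},\qquad |\operatorname{tr}F(A)-\operatorname{tr}F(A')|\le\|F'\|_\infty\|A-A'\|_1.\tag{1}$$

The generalized approximating classes of sequences (g.a.c.s.) of [1] compare $A_n$ with smaller matrices, on condition that the relative loss of dimension is small. For an exhaustion of $\Omega$, this requires that few nodes lie far away. Our question is therefore tied to the convergence of Riemann sums.

In one variable, Marcinkiewicz and Zygmund [16] and Ursell [21] showed that an integrable singularity can make shifted Riemann sums diverge almost everywhere. Ursell also proved convergence for monotone square-integrable functions. The axis-parallel case of Theorem 4.2 is essentially this phenomenon. Rudin [18] found a bounded counterexample; see the survey [17].

The variance of the number of points of a random lattice in a set was computed by Kendall [12]; see [5, 19] for later work. Kolountzakis and Wolff [13] and Kovrijkine [14] studied periodizations over all rotations of one lattice. For $d\ge5$, Lemma 4.5 below is essentially Kovrijkine's upper bound. That bound is false in the plane (Remark 4.6).

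## 3. Placements and restricted Toeplitz matrices

A *placement* is a pair $(\rho,s)\in SO(d)\times\mathbb R^d$. Put $z_{n,k}=s+\rho k/n$. The points $z_{n,k}$ with $k\in\mathbb Z^d$ are the *nodes*. For a measurable set $E$ of finite measure, let
$$I_n(E)=\{k\in\mathbb Z^d:z_{n,k}\in E\},\qquad N_n(E)=\#I_n(E).$$
The mean of $N_n(E)$ over $s\in\mathbb R^d/\rho\mathbb Z^d$ is $n^d\mu(E)$. In particular, all $N_n(E)$ are finite for almost every $s$.

**Definition 3.1.** A placement is *regular* for $E$ if $n^{-d}N_n(E)\to\mu(E)$.

Every placement is regular for a bounded Peano–Jordan measurable set.

For a finite $I\subset\mathbb Z^d$ and $f\in L^1([-\pi,\pi]^d;\mathbb C^{p\times p})$, let $T_I(f)=(\hat f_{i-j})_{i,j\in I}$, where $\hat f_k=\langle f e^{-\mathrm ik\cdot\theta}\rangle$. This matrix is the mean of $ee^*\otimes f(\theta)$ with $e=(e^{-\mathrm ik\cdot\theta})_{k\in I}$. Hence
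$$\|T_I(f)\|_1\le\#I\,\langle\|f\|_1\rangle.\tag{2}$$
Up to a shift of $n$, the constant coefficient matrices of [1] are $T_{I_n(\Omega_*)}(f)$ with $\rho=I$ and $s=0$.

For variable coefficients, take finitely many measurable $a_r:\mathbb R^d\to\mathbb C$, integrable $f_r$ as above, and offsets $\tau_r\in\mathbb Q^d$. Define
$$A_n=\sum_r\operatorname*{diag}_{k\in I_n(\Omega)}\big(a_r(z_{n,k+\tau_r})\mathrm{Id}_p\big)\,T_{I_n(\Omega)}(f_r),\qquad \kappa(x,\theta)=\sum_ra_r(x)f_r(\theta).\tag{3}$$

**Definition 3.2.** A *horn* is a set $H=\{(x,y):x>0,\ 0<y<g(x)\}$, where $g:[0,\infty)\to(0,\infty)$ is continuous, non-increasing and integrable.

## 4. Main results

### 4.1 The two symbols of a horn

For $\rho\in SO(2)$, let $f_\rho$ be obtained from $f$ by keeping only the Fourier coefficients $\hat f_k$ for which $\rho k$ has second coordinate zero. It is the average of the translates of $f$ over a closed subgroup of the torus, so $f\mapsto f_\rho$ is an $L^1$ contraction. For $\rho=I$ it is the mean of $f$ in $\theta_2$. For a rotation of irrational slope it is the constant $\hat f_0$.

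**Theorem 4.1.** *Let $H$ be a horn, let $f\in L^1$ be Hermitian-valued, and fix any placement. Put $A_n=T_{I_n(H)}(f)$ and $w_n=1-\mu(H)n^2/N_n(H)$. As $n\to\infty$ through the values with $N_n(H)<\infty$, we have $\liminf w_n\ge0$ and*
$$\Lambda_{A_n}(F)=(1-w_n)\Lambda_f(F)+w_n\Lambda_{f_\rho}(F)+o(1),\qquad F\in C_c(\mathbb R).\tag{4}$$
*Suppose also that $f\in L^2$, $f\ne f_\rho$, and $N_n(H)<\infty$ for all large $n$. Then $\{A_n\}\sim_\lambda f$ if and only if the placement is regular for $H$. If $w_n$ has no limit, then $\{A_n\}$ has no spectral distribution.*

*Proof.* Since $xg(x)\to0$, we can choose $t_n\to\infty$ with $t_n=o(n)$ and $ng(t_n-1)\to0$. Call the nodes of $H$ with $x\le t_n$ the body, and the others the tail. The boundary of $H\cap\{x\le t_n\}$ is a curve of length $O(t_n)$, so $o(n^2)$ nodes lie within distance $O(1/n)$ of it. The body therefore has $(\mu(H)+o(1))n^2$ nodes, and the tail is a fraction $w_n+o(1)$ of all nodes.

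Suppose first that $f$ is a trigonometric polynomial, and fix $m\ge1$. The $k$-th diagonal block of $A_n^m$ is a sum over closed paths of length $m$ in $I_n(H)$ starting at $k$, with steps in a fixed finite set. For all but $o(n^2)$ body nodes no path can leave $H$, and the block equals $\langle f^m\rangle$.

A path starting in the tail stays in $\{x>t_n-1\}$, where heights are $o(1/n)$. For large $n$, each of its steps $u$ therefore satisfies $(\rho u)_2=0$. If this forces $u=0$, the block is $\hat f_0^{\,m}=\langle f_\rho^m\rangle$. Otherwise the nodes lie on horizontal lines at mutual distance at least $c/n$. The tail then consists of consecutive nodes on one line, and all but $O(1)$ of its blocks equal $\langle f_\rho^m\rangle$.

This proves (4) for polynomials $F$. The matrices are uniformly bounded, so it holds for continuous $F$. For general $f$, approximate in $L^1$ and apply (1) and (2).

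If $f\in L^2$ and $f\ne f_\rho$, Parseval's identity gives $\langle\operatorname{tr}f_\rho^2\rangle<\langle\operatorname{tr}f^2\rangle$. Thus $\Lambda_f\ne\Lambda_{f_\rho}$, and the last assertions follow from (4). ∎

### 4.2 A zero–one law for each orientation

Let $\mathcal L=\rho\mathbb Z^2$. For $j\ge0$ put
$$g_j=g(2^j),\qquad \varepsilon_j=2^jg_j,\qquad B_j=[-2^j,2^j]\times[-g_j,g_j],\qquad M_j=\#(\mathcal L\cap B_j).$$
The finiteness of the area of $H$ means that $\sum\varepsilon_j<\infty$.

**Theorem 4.2.** *Let $H$ be a horn, let $\rho\in SO(2)$, and set $\mathfrak S(\rho)=\sum_{j\ge0}\varepsilon_jM_j$.*

*(i) If $\mathfrak S(\rho)<\infty$, then $(\rho,s)$ is regular for $H$ for almost every $s$.*

*(ii) If $\mathfrak S(\rho)=\infty$, then for almost every $s$,*
$$\liminf_n n^{-2}N_n(H)=\mu(H),\qquad \limsup_n n^{-2}N_n(H)=\infty.$$

*Consequently, for Hermitian-valued $f\in L^2$ with $f\neq f_\rho$ and almost every $s$, the sequence $\{T_{I_n(H)}(f)\}$ has symbol $f$ in case (i) and no spectral distribution in case (ii).*

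We use two classical facts. By Pick's formula, a convex set of area $A$ containing three non-collinear points of $\mathcal L/n$ contains at most $6n^2A$ points of $\mathcal L/n$. Also, martingale differences $D_k$ for a filtration $(\mathcal G_k)$ satisfy the Burkholder–Rosenthal inequality [4]
$$\mathbb E\Big|\sum_kD_k\Big|^4\le C\,\mathbb E\Big(\sum_k\mathbb E[D_k^2\mid\mathcal G_{k-1}]\Big)^2+C\sum_k\mathbb ED_k^4.\tag{5}$$

*Proof of (i).* We cut the horn into pieces that either behave like their area or contain only collinear nodes. Alternate pieces are independent enough to imitate the complete convergence theorem of Hsu and Robbins [11].

*Step 1: a filtration.* Let $s$ be uniform in a unit square with integer vertices, so that $\mathbb EN_n(E)\le Cn^2\mu(E)$. Fix $J$ with $g_J\le1$. For $j\ge J$, let $\delta_j$ be the power of two in $[g_j,2g_j)$. Let $\mathcal F_j$ be the $\sigma$-algebra generated by $s_1$ and $\lfloor s_2/\delta_j\rfloor$. These $\sigma$-algebras increase with $j$.

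Fix $n$, which we omit from the notation, and put
$$Q_j=[2^j,2^{j+1})\times[-2\delta_j,2\delta_j],\qquad X_j=n^{-2}N_n(Q_j).$$
Let $n^2X_j^*$ be the number of nodes in $[2^j,2^{j+1})\times[-\delta_j,\delta_j]$ after $s_2$ is rounded down to a multiple of $\delta_j$. Then $X_j^*$ is $\mathcal F_j$-measurable, and
$$n^{-2}N_n\big(H\cap\{2^j\le x<2^{j+1}\}\big)\le X_j^*\le X_j.\tag{6}$$

Call a pair $(i,j)$ with $J\le i\le j$ *full* if the box $[-2^{j+1},2^{j+1}]\times[-5\delta_i,5\delta_i]$ contains two independent vectors of $\mathcal L/n$. Increasing $j$ preserves fullness. If $(i,j)$ is not full, the nodes in $Q_i\cup\dots\cup Q_j$ are collinear.

If $(i,j)$ is full, the box contains at most $Cn^22^j\delta_i$ vectors of $\mathcal L/n$. This bounds the number of nodes that visit $Q_j$ while $s_2$ runs through an interval of length $\delta_i$. Each of them stays in $Q_j$ for a fraction at most $4\delta_j/\delta_i$ of that interval. Hence
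$$\mathbb E[X_j\mid\mathcal F_i]\le C\varepsilon_j\ \text{ if $(i,j)$ is full},\qquad X_j\le C\varepsilon_j\ \text{ if $(j,j)$ is full}.\tag{7}$$

*Step 2: blocks.* Put $j_0=J$. Let $j_{k+1}$ be the least $j>j_k$ such that $(j_k,j)$ is full. If there is none, put $j_{k+1}=\infty$ and stop. Let $\mathcal B_k=\{j:j_k\le j<j_{k+1}\}$.

If $(j_k,j_k)$ is full, then $\mathcal B_k=\{j_k\}$ is controlled by (7), and we put $Y_k=0$. Otherwise all nodes in $\bigcup_{j\in\mathcal B_k}Q_j$ are collinear, and we put
$$Y_k=\min\Big(1,\sum_{j\in\mathcal B_k}X_j^*\Big).$$

In the second case let $m$ be the number of these nodes, which is almost surely finite. Suppose $m\ge3$, and order the nodes along their line with non-decreasing abscissa. Their differences are multiples of $v/n$ for a primitive $v\in\mathcal L$. At least a third of them have at least $l=\lfloor m/3\rfloor$ predecessors and $l$ successors.

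If such a node lies in $Q_j$, its predecessors give $l|v_1|/n\le2^{j+1}$, and its successors give $l|v_2|/n\le4\delta_j\le8g_j$. Thus $\frac l{8n}v\in B_j$, and
$$M_j\ge\frac l{8n}\ge\frac m{40n}.$$
For $m\le2$ the bound $M_j\ge m/(40n)$ is trivial. Since $Y_k\le\min(1,m/n^2)$, we obtain
$$Y_k^2\le\frac Cn\sum_{j\in\mathcal B_k}M_jX_j,\qquad Y_k^4\le C\sum_{j\in\mathcal B_k}\min(1,M_j/n)^2X_j.\tag{8}$$

*Step 3: summation over $n$.* We have $\sum_n\min(1,M_j/n)^2\le2M_j$. By (8),
$$\sum_n\sum_k\mathbb EY_k^4\le C\,\mathfrak S(\rho)<\infty.\tag{9}$$
So almost surely $\sup_kY_k\to0$ as $n\to\infty$. In particular $Y_0\to0$, and the truncation at $1$ is eventually inactive.

For $k\ge1$ put $\overline Y_k=\mathbb E[Y_k\mid\mathcal F_{j_{k-1}}]$. The pair $(j_{k-1},j)$ is full for every $j\in\mathcal B_k$. By (7) and (8),
$$\sum_{k\ge1}\overline Y_k\le C\sum_{j\ge J}\varepsilon_j,\qquad \sum_{k\ge1}\mathbb E[Y_k^2\mid\mathcal F_{j_{k-1}}]\le\frac{C\,\mathfrak S(\rho)}n.$$
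The variable $Y_k$ is $\mathcal F_{j_{k+1}}$-measurable, where $\mathcal F_\infty$ is the Borel $\sigma$-algebra. So the variables $Y_k-\overline Y_k$ with $k$ of a fixed parity are martingale differences. By (5) and (9), the fourth moments of $\sum_{k\ge1}(Y_k-\overline Y_k)$ are summable over $n$. This sum therefore tends to zero almost surely.

Together with (6) and (7), this gives almost surely
$$\limsup_n n^{-2}N_n\big(H\cap\{x\ge2^J\}\big)\le C\sum_{j\ge J}\varepsilon_j,$$
with $C$ independent of $J$. Every placement is regular for $H\cap\{x<2^J\}$. Letting $J\to\infty$ proves (i). ∎

*Proof of (ii).* Now let $s$ be uniform in $\mathbb R^2/\mathcal L$. The lower limit is always at least $\mu(H)$, and by Fatou's lemma its mean is at most $\mu(H)$. This proves the first equality.

Put $W=\sup_nn^{-2}N_n(H)$. For $u\in\mathcal L$ and $q\in\mathbb N$, the grid $s+\mathcal L/n$ is contained in $s+u/q+\mathcal L/(qn)$. So the event $\{W=\infty\}$ is invariant under a dense group of translations, and its probability is $0$ or $1$. Since all $N_n(H)$ are almost surely finite, it suffices to prove
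$$\mathbb P(W\ge2^r/6)\ge c\quad\text{for all }r\in\mathbb N,\text{ with }c\text{ independent of }r.\tag{10}$$

*Step 1: selection of scales.* Discard the indices with $\varepsilon_j\ge1/8$ or $M_j\le2^{r+1}$. The series still diverges. For the remaining $j$, the box $B_j$ has area less than $1/2$, so
$$\mathcal L\cap B_j=\{lv:l\in\mathbb Z,\ |l|\le m_j\},\qquad m_j\ge2^r,$$
with $v$ primitive. We fix one representative of each pair $\pm v$.

Group the indices according to $v$ and to the integer $i\ge r$ with $2^i\le m_j<2^{i+1}$. Since $(m_j+1)v\notin B_j$, every index in a group satisfies
$$2^i|v_1|\le2^j<2^{i+1}|v_1|\qquad\text{or}\qquad 2^i|v_2|\le g_j<2^{i+1}|v_2|.$$
The first alternative holds for at most one $j$. The second holds for finitely many $j$, whose $\varepsilon_j$ sum to at most four times the last one. We may therefore keep only one index in each group, one with largest $\varepsilon_j$, and the series still diverges.

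*Step 2: lines with many nodes.* For a retained $j$ put $\psi_j=|v_1|g_j+|v_2|2^j$. Then
$$\frac{\varepsilon_j}{m_j+1}\le\psi_j\le\frac{2\varepsilon_j}{m_j}.$$
Let $P_j=(2^j/3,2^{j+1}/3)\times(g_j/3,2g_j/3)$, so that $P_j+\frac13B_j\subset H$. The map $z\mapsto\det(v,z)$ sends $P_j$ onto an interval $\Delta_j\subset[-\psi_j,\psi_j]$ of length $\psi_j/3$. For $2^{i-r}\le n<2^{i-r+1}$ define
$$E_{j,n}=\{s:\det(v,s)\in\Delta_j+a/n\text{ for some integer }a\text{ coprime to }n\}.$$

We have $\det(v,\mathcal L)=\mathbb Z$. So on $E_{j,n}$ some line of nodes parallel to $v$ meets $P_j$. That line carries at least $nm_j/3\ge2^rn^2/6$ nodes of $H$. Moreover $\det(v,s)$ is uniform modulo $1$, and $\psi_j\le1/n$. Hence $\mathbb P(E_{j,n})=\varphi(n)\psi_j/3$, where $\varphi$ is Euler's function.

*Step 3: overlaps.* For $(j,n)\ne(j',n')$ we claim that
$$\mathbb P(E_{j,n}\cap E_{j',n'})\le8nn'\psi_j\psi_{j'}.$$
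If the two vectors $v$ differ, the events are independent and the claim follows. Otherwise $n\ne n'$, and we use the argument of Duffin and Schaeffer [6]. Modulo simultaneous integer translation, at most $4nn'\max(\psi_j,\psi_{j'})$ pairs of fractions satisfy $0<|a/n-a'/n'|\le2\max(\psi_j,\psi_{j'})$. Each pair contributes at most $2\min(\psi_j,\psi_{j'})$.

For each retained $j$ we have $\sum_nn\psi_j\ge c4^{-r}\varepsilon_jM_j$. So we can take finitely many $j$ with $\Sigma:=\sum_{j,n}n\psi_j\ge1$. Since $\sum_{N\le n<2N}\varphi(n)\ge cN^2$, the Cauchy–Schwarz inequality gives
$$\mathbb P\Big(\bigcup E_{j,n}\Big)\ge\frac{(c\Sigma)^2}{2\Sigma+8\Sigma^2}\ge\frac{c^2}{10}.$$
This proves (10). The spectral assertions follow from Theorem 4.1. ∎

### 4.3 Almost every rigid motion

We now leave horns and constant coefficients. Write $\Re A=(A+A^*)/2$.

**Theorem 4.3.** *Let $d\ge2$, and let $\Omega\subset\mathbb R^d$ be measurable with $0<\mu(\Omega)<\infty$. Assume one of the following:*

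*(a) $d\ge5$;*

*(b) $\int_\Omega|x|^\eta dx<\infty$ for some $\eta>0$;*

*(c) $d=2$ and $\Omega$ is a horn.*

*Fix any data in (3). Then, for almost every placement,*
$$\{A_n\}\sim_\sigma\kappa\qquad\text{and}\qquad\{\Re A_n\}\sim_\lambda\Re\kappa\qquad\text{on }\Omega\times[-\pi,\pi]^d.\tag{11}$$

The first lemma reduces the theorem to counting nodes. It adapts the exhaustion argument of [1] to compact sets given by Lusin's theorem.

**Lemma 4.4.** *Let $K_t\subset\Omega$, $t\in\mathbb N$, be compact sets such that $\mu(\Omega\setminus K_t)\le1/t$ and each $a_r|_{K_t}$ is continuous. If a placement is regular for $\Omega$ and for every $K_t$, then (11) holds.*

*Proof.* We show that for $F\in C_c^1(\mathbb R)$,
$$n^{-d}\operatorname{tr}F(\Re A_n)\to\int_\Omega\langle\operatorname{tr}F(\Re\kappa(x,\cdot))\rangle\,dx.\tag{12}$$
This gives the eigenvalue statement. Replacing each $f_r$ by $\left(\begin{smallmatrix}0&2f_r\\0&0\end{smallmatrix}\right)$ produces matrices whose real parts have eigenvalues $\pm\sigma_j(A_n)$. So the singular value statement follows too.

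Suppose first that $\Omega$ is a finite union of cubes and that the $a_r$ are continuous, as in the classical theory. If the $f_r$ are trigonometric polynomials, then for all but $O(n^{d-1})$ indices $k$, the $k$-th diagonal block of $(\Re A_n)^m$ is $\langle(\Re\kappa(z_{n,k},\cdot))^m\rangle+o(1)$, uniformly in $k$. Summing proves (12) for polynomials $F$, and hence for continuous $F$. Inequalities (1) and (2) extend it to integrable $f_r$.

In general, choose a finite union of cubes $U_t\supset K_t$ with $\mu(U_t\setminus K_t)\le1/t$. Extend each $a_r|_{K_t}$ continuously to $\mathbb R^d$, and let $A_{n,t}$ be the matrix (3) built on $U_t$ from these extensions. The matrices $A_n$ and $A_{n,t}$ have the same principal submatrix on
$$I'=\{k\in I_n(K_t):z_{n,k+\tau_r}\in K_t\text{ for all }r\}.$$

Let $q$ be a common denominator of the offsets. All sampling points are nodes of the grid of index $qn$. If $k\in I_n(U_t)\setminus I'$, then either $z_{n,k}$ is within $O(1/n)$ of $\partial U_t$, or one of the points $z_{n,k}$, $z_{n,k+\tau_r}$ lies in $U_t\setminus K_t$. Hence
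$$\#(I_n(U_t)\setminus I')\le CN_{qn}(U_t\setminus K_t)+O(n^{d-1})\le(C/t+o(1))n^d,$$
with $C$ independent of $t$. Adding $N_n(\Omega\setminus K_t)$ gives a bound of the same form for $\#(I_n(\Omega)\setminus I')$.

By (1), the left sides of (12) for $A_n$ and $A_{n,t}$ differ by at most $C/t+o(1)$. The right sides differ by at most $C/t$. Let $n\to\infty$ and then $t\to\infty$. ∎

For $u\in L^1(\mathbb R^d)$, let $\hat u(\xi)=\int u(x)e^{-2\pi\mathrm ix\cdot\xi}dx$, and let $S_u(r)$ be the mean of $|\hat u|^2$ on the sphere $|\xi|=r$. Define
$$G(u)^2=\sum_{n\ge1}\ \sum_{k\in\mathbb Z^d\setminus\{0\}}S_u(n|k|)=\sum_{m\ge1}\omega(m)S_u(\sqrt m),\qquad \omega(m)=\sum_{n^2\mid m}r_d(m/n^2).$$
Here $r_d(m)$ counts the representations of $m$ as a sum of $d$ squares.

As a function of $s\in\mathbb R^d/\rho\mathbb Z^d$, the quantity $n^{-d}N_n(E)$ has Fourier coefficients $\hat\chi_E(n\rho k)$. Parseval's identity, used as in [12], gives
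$$\mathbb E\sum_n\big|n^{-d}N_n(E)-\mu(E)\big|^2=G(\chi_E)^2,\tag{13}$$
where the mean is over both $\rho$ and $s$. So if $G(\chi_E)<\infty$, almost every placement is regular for $E$.

We need the following classical estimates [10, 15]:

- $r_d(m)\le Cm^{d/2-1}$ for $d\ge5$, and $r_d(m)\le C_\epsilon m^{d/2-1+\epsilon}$ for $d\ge2$. Summing over $n$, and using the divisor bound in the second case, gives the same estimates for $\omega(m)$.
- For $d\ge2$, the number of integer points in the ball $|x|\le r$, $r\ge1$, differs from its volume by $O(r^{d-2+2/(d+1)})$, and hence by $O(r^{d-4/3})$.

**Lemma 4.5.** *Let $u\in L^1\cap L^2(\mathbb R^d)$. If $d\ge5$, then*
$$G(u)^2\le C\big(\|u\|_{L^1}^2+\|u\|_{L^2}^2\big).\tag{14}$$
*If $d\ge2$ and $u$ is supported in $|x|\le R$, with $R\ge2$, then (14) holds with $C_\epsilon R^\epsilon$ in place of $C$, for every $\epsilon>0$.*

*Proof.* *Step 1: spheres without multiplicities.* Following the idea of [13, 14], we apply Fourier analysis in the variable $|\xi|^2$. Let $\gamma(x)=\int u(x+y)\overline{u(y)}\,dy$, so that $\hat\gamma=|\hat u|^2$ and $\|\gamma\|_{L^1}\le\|u\|_{L^1}^2$. Put $b_l=\int|\hat u|^2e^{-2\pi\mathrm il|\xi|^2}d\xi$. For $l\ne0$, the Fourier transform of a complex Gaussian gives
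$$b_l=(2\mathrm il)^{-d/2}\int\gamma(x)e^{\mathrm i\pi|x|^2/(2l)}dx.$$
For $d\ge3$ it follows that $\sum_{l\ge1}|b_l+b_{-l}|\le C\|u\|_{L^1}^2$. For $d=2$, the function $\gamma$ is supported in $|x|\le2R$, so
$$|b_l+b_{-l}|=\frac1l\Big|\int\gamma(x)\sin\frac{\pi|x|^2}{2l}\,dx\Big|\le\|u\|_{L^1}^2\min\Big(\frac1l,\frac{2\pi R^2}{l^2}\Big).$$
In this case the sum is at most $C\|u\|_{L^1}^2\log R$.

Let $\Phi_N$ be the Fejér kernel of period $1$. In polar coordinates,
$$c_d\int_0^\infty t^{d/2-1}S_u(\sqrt t)\,\Phi_N(t)\,dt=\int|\hat u|^2\Phi_N(|\xi|^2)\,d\xi\le b_0+\sum_{l\ge1}|b_l+b_{-l}|.$$
The function $S_u$ is continuous and nonnegative. Letting $N\to\infty$ yields
$$\sum_{m\ge1}m^{d/2-1}S_u(\sqrt m)\le C\big(\|u\|_{L^1}^2+\|u\|_{L^2}^2\big),$$
with an extra factor $\log R$ when $d=2$.

By the bounds on $\omega$, this proves (14) for $d\ge5$. It also proves the second assertion for the terms with $m\le R^{14}$.

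*Step 2: the terms with $n|k|>R^7$.* Fix a Schwartz function $\zeta$ such that $|\zeta|\ge1$ on the unit ball and $\hat\zeta$ is supported in the unit ball. Write $u=u_0\,\zeta(\cdot/R)$ with $|u_0|\le|u|$. The Cauchy–Schwarz inequality gives $|\hat u(\xi')|^2\le CR^d\int_{|\xi-\xi'|\le1/R}|\hat u_0|^2d\xi$. Averaging over $|\xi'|=r\ge1$, we get
$$S_u(r)\le CRr^{1-d}\int_{||\xi|-r|\le1/R}|\hat u_0|^2d\xi.$$
So the remaining terms sum to at most $C\|u\|_{L^2}^2$, provided that for $\lambda\ge R^7/2$,
$$\#\big\{(n,k):k\neq0,\ \big|n|k|-\lambda\big|\le1/R\big\}\le C\lambda^{d-1}/R.\tag{15}$$

Each $k$ occurs with at most two values of $n$. The pairs with $|k|\le R^3$ therefore number at most $CR^{3d}\le C\lambda^{d-1}/R$. The other pairs have $n\le2\lambda/R^3$. By the lattice point estimate, their number is at most
$$C\sum_{n\le2\lambda/R^3}\Big(\frac{(\lambda/n)^{d-1}}{nR}+(\lambda/n)^{d-4/3}\Big)\le\frac{C\lambda^{d-1}}R+C\lambda^{d-4/3}\sum_{n\le2\lambda/R^3}n^{-2/3}\le\frac{C\lambda^{d-1}}R.$$
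This proves (15). ∎

*Proof of Theorem 4.3.* Choose the sets $K_t$ by Lusin's theorem. They are bounded, so by Lemma 4.5 and (13) almost every placement is regular for all of them. By Lemma 4.4, it remains to prove the same for $\Omega$.

In case (a), this follows from (13) and (14).

In case (b), let $\Omega_1=\Omega\cap\{|x|\le2\}$ and $\Omega_j=\Omega\cap\{2^{j-1}<|x|\le2^j\}$ for $j\ge2$. Then $\mu(\Omega_j)\le C2^{-j\eta}$. Minkowski's inequality and Lemma 4.5 with $\epsilon=\eta/2$ give
$$G(\chi_\Omega)\le\sum_jG(\chi_{\Omega_j})\le C\sum_j2^{-j\eta/4}<\infty.$$

In case (c), let $\rho$ be a uniformly random rotation. For $k\ne0$, the probability that $\rho k\in B_j$ is at most $Cg_j/|k|$, and it vanishes unless $|k|\le C2^j$. Thus $\mathbb EM_j\le1+C\varepsilon_j$, and $\mathbb E\,\mathfrak S(\rho)<\infty$. Theorem 4.2(i) and Fubini's theorem finish the proof. ∎

**Remark 4.6.** Estimate (14) is false for $d=2$, as a lattice example of Falconer's type [7] shows. Let $E$ be the union of the discs of radius $1/(100R)$ centred at the integer points of $|x|\le R$. Its area is comparable to $1$, and $|\hat\chi_E|\ge\mu(E)/2$ on $E$ itself. Hence $S_{\chi_E}(\sqrt m)\ge c\,r_2(m)/R^2$ for $1\le m\le R^2$. Ramanujan's estimate $\sum_{m\le X}r_2(m)^2\asymp X\log X$ now gives $G(\chi_E)^2\ge c\log R$.

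## 5. Applications and examples

### 5.1 The model domain

**Corollary 5.1.** *Let $\rho=I$, and let $f\in L^2$ be Hermitian-valued and not a function of $\theta_1$ alone. If $s_2$ is rational, then $\{T_{I_n(\Omega_*)}(f)\}\sim_\lambda f$. If $s_2$ is irrational, then $\liminf w_n=0$ and $\limsup w_n\ge1/3$, and the sequence has no spectral distribution.*

*Proof.* Let $y_n\in(0,1]$ be congruent to $ns_2$ modulo $1$. For large $n$, the tail in the proof of Theorem 4.1 lies on the lowest row of nodes. This row has height $y_n/n$ and length $(n/y_n)^{1/2}$. Since $\mu(\Omega_*)=2$,
$$n^{-2}N_n(\Omega_*)=2+(ny_n)^{-1/2}+o(1).$$
For rational $s_2$, the numbers $y_n$ are bounded away from zero. For irrational $s_2$, we have $y_n\ge1/2$ infinitely often, while the continued fraction convergents below $s_2$ give $ny_n<1$ infinitely often. Apply Theorem 4.1. ∎

This covers the constant coefficient $P_1$, $Q_1$ and $P_2$ symbols of [1], and the fractional symbols $(4-2\cos\theta_1-2\cos\theta_2)^\beta$ with $\beta>0$. It agrees with the conclusion of [1], where $s=0$. For irrational $s_2$, however, the matrices on the truncations $\Omega_*\cap\{x<t\}$ lose too many rows to form a g.a.c.s.

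For example, take the five-point Laplacian and $s_2=(\sqrt5-1)/2$. Along the alternate Fibonacci numbers $n=2,5,13,34,89,\dots$ we have $ny_n\to5^{-1/2}$, so
$$w_n\to\frac{5^{1/4}}{2+5^{1/4}}\approx0.43.$$
This share of the spectrum follows the one-dimensional symbol $4-2\cos\theta_1$. Deleting the tail restores the symbol $f$, as the proof of Theorem 4.1 shows.

### 5.2 Bad orientations

Call $\rho$ *bad* for a horn if $\mathfrak S(\rho)=\infty$. We always have $M_j\le C2^j$, and $M_j\ge2^{j+1}$ when $\rho=I$. So a horn has no bad orientation if and only if $\int_0^\infty xg(x)\,dx<\infty$, that is, if and only if it has a centre of mass. Among power profiles, $\Omega_*$ is exactly the borderline case.

**Corollary 5.2.** *Let $g(x)=\min(1,x^{-\alpha})$ with $1<\alpha<2$, and put $\nu_\alpha=(1+\alpha)/(2-\alpha)$. Let $\rho$ be the rotation by $\phi$, where $\tan\phi$ is irrational with irrationality exponent $\nu$. Then $\rho$ is bad if $\nu>\nu_\alpha$, and is not bad if $\nu<\nu_\alpha$. The set of all bad angles has Hausdorff dimension $2(2-\alpha)/(1+\alpha)$.*

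*Proof.* The exponent $\nu$ is the supremum of the $\nu'$ for which $|v_2|\le|v|^{1-\nu'}$ has infinitely many solutions $v\in\mathcal L$. Write $L=2^j$, so that $\varepsilon_j=L^{1-\alpha}$, and put
$$\lambda_j=\min_{v\in\mathcal L\setminus\{0\}}\max\big(|v_1|/L,\ |v_2|L^\alpha\big).$$
For large $j$ the set $\mathcal L\cap B_j$ is collinear, so $M_j=1+2\lfloor1/\lambda_j\rfloor$.

If $\nu<\nu'<\nu_\alpha$, then $|v_2|\ge c|v|^{1-\nu'}$ for all $v\ne0$. Put $\beta=(1+\alpha)/\nu'>2-\alpha$. Treating $|v|\ge L^\beta$ and $|v|<L^\beta$ separately gives $\lambda_j\ge cL^{\beta-1}$. So $\varepsilon_jM_j\le\varepsilon_j+CL^{2-\alpha-\beta}$, which is summable.

If $\nu>\nu_\alpha$, infinitely many $v$ satisfy $|v_2|\le|v|^{1-\nu_\alpha}$. For each of them choose $j$ with $L^{2-\alpha}\le|v|<(2L)^{2-\alpha}$. Then $\lambda_j\le2L^{1-\alpha}$. So $\varepsilon_jM_j\ge1/2$ infinitely often.

By the Jarník–Besicovitch theorem [8], the numbers with irrationality exponent at least $\nu_0>2$ form a set of dimension $2/\nu_0$. Rational slopes are countable, so the dimension formula follows. ∎

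### 5.3 Measurable diffusion coefficients

Let $\Omega\subset\mathbb R^2$ satisfy (b) or (c) of Theorem 4.3, and let $a:\mathbb R^2\to(0,\infty)$ be measurable. The scaled five-point scheme for $-\operatorname{div}(a\nabla u)$ with Dirichlet conditions is
$$(A_nu)_k=\sum_{e\in\{\pm e_1,\pm e_2\}}a(z_{n,k+e/2})(u_k-u_{k+e}),\qquad u_k=0\ \text{ for }k\notin I_n(\Omega).$$
This matrix is symmetric and has the form (3). For almost every placement, therefore,
$$\{A_n\}\sim_\lambda a(x,y)(4-2\cos\theta_1-2\cos\theta_2).$$

The rotation in Theorem 4.3 is needed even on a cube. Rudin [18] constructed a bounded measurable $1$-periodic function $b$ whose Riemann sums fail to converge to its mean for almost every shift. With $\rho=I$, the diagonal sampling matrices of $b(x_1)$ then violate (11) for almost every $s$. The same example shows that the theorem fails for $d=1$.

## 6. Conclusions

On an unbounded domain, the spectral distribution depends on the position of the grid as well as on the operator, the domain and the scheme. For horns we identified the competing symbol and determined exactly which orientations eliminate it for almost every offset. Under the hypotheses of Theorem 4.3, a generic rigid motion gives the expected symbol with no regularity of the boundary or of the coefficients.

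The following questions remain open.

1. Does Theorem 4.3 hold for every set of finite measure when $d=2,3,4$? We have not proved this. Remark 4.6 shows that the estimate used for $d\ge5$ is unavailable in the plane.
2. Is there an exact criterion like Theorem 4.2 for tubes and thin slabs in higher dimension, where the tail can lie along sublattices of several ranks?
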